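# Learning from a Pool of Very Small Disparate Data Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data about one phenomenon is often scattered over many small databases, each written in its own schema. Ben-David, Gehrke and Schuller modeled this by applying to every database an unknown member of a group $\mathcal F$ of transformations. For noiseless rectangles they showed that a database becomes useful once its size passes an "orientation constant", and they asked how far this extends to noisy labels and arbitrary predictors. Their general bounds, like later distribution-free agnostic bounds, need order $1/\epsilon^2$ entries in every database to reach accuracy $\epsilon$.

We show that, for a finite group and sufficiently many databases, $2\log|\mathcal F|$ entries per database are enough, *whatever the accuracy, the distribution and the VC class*. A target database then needs only $O(\log|\mathcal F|/\epsilon^2)$ examples, which is optimal even if the other databases are infinitely large. This holds although identifying the best hypothesis up to $\mathcal F$ can take $|\mathcal F|$ entries per database. We also determine the value of smaller databases. For every fixed size $m\ge2$, the worst-case sample complexity of the target is $\Theta(|\mathcal F|^{1/\lfloor m/2\rfloor}/\epsilon^2)$.

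## 1. INTRODUCTION

Pooling matters most when the individual sources are small. Suppose a hospital wants a predictor for a rare disease. Many clinics have each seen a handful of cases, and each has recorded them with its own ordering and coding of the attributes. A few noisy records do not reveal how a clinic's schema relates to the hospital's. They do not even show whether a proposed predictor fits that clinic. Can such sources help?

Ben-David, Gehrke and Schuller [7] introduced a framework for questions of this kind. They showed that the side lengths of a noiseless rectangle can be learned from shifted databases once each database exceeds an orientation constant, which depends on the accuracy. Their stated goal was to extend this to nondeterministic labels, arbitrary hypothesis classes and other transformations. For a finite group $\mathcal F$, their extension requires order $\epsilon^{-2}\log(1/\epsilon)\log|\mathcal F|$ entries in *every* database. That is enough for each source to select its own transformation, so the small clinics are left out.

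We prove that for prediction the orientation constant is $\Theta(\log|\mathcal F|)$, independently of the accuracy. Sources of this size may leave a continuum of distributions consistent with the pool. However, that continuum is statistically no more complex than a set of $|\mathcal F|^{O(1)}$ points.

### 1.1 The Model

Let $\mathcal F$ be a group of at most $K$ bijections of a domain $\mathcal X$. Let $\mathbb H$ be a class of functions $\mathcal X\to\{\pm1\}$ with finite VC-dimension $D\ge1$. Let $P$ be any distribution on $\mathcal X\times\{\pm1\}$, and write $fP$ for the law of $(f(x),b)$ when $(x,b)\sim P$.

The learner receives $n$ databases, the $i$th containing $m$ independent examples from $f_iP$. It also receives a *target* database of $t$ examples from $P_0=f_0P$. The distribution $P$ and the transformations $f_0,\dots,f_n\in\mathcal F$ are arbitrary and unknown. Put
$$Er^{Q}(h)=Q\{(x,b):h(x)\ne b\},\qquad \mathrm{opt}=\inf_{h\in\mathbb H}Er^{P_0}(h).$$

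Define $T(K,m,\epsilon)$ as the least $t$ with the following property. For all such $\mathcal X,\mathcal F,\mathbb H$, there are an $n$ and a learner that, for all $P,f_0,\dots,f_n$, achieves $Er^{P_0}(\hat h)\le \mathrm{opt}+\epsilon$ with probability at least $3/4$. Without the pool no finite $t$ would do, since $D$ is unbounded.

Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. As in [7], classes satisfy the usual measurability conditions.

### 1.2 Results

For $m\ge2$ and $j=\min\{\lfloor m/2\rfloor,\lfloor\log K\rfloor\}$, we prove
$$c\,\frac{\max\{K^{1/j},\log K\}}{\epsilon^2}\ \le\ T(K,m,\epsilon)\ \le\ C\,\frac{jK^{1/j}}{\epsilon^2}.$$
Thus two entries per database replace the VC-dimension by $K$, four replace it by $\sqrt K$, and six by $K^{1/3}$. The best possible value, of order $\log K$, is reached exactly when $m=\Omega(\log K)$.

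The sharp upper bound uses a finite but non-explicit number of databases. At the price of a factor $\log K$ in $t$, we show that $n=K^{O(1)}\epsilon^{-4j}D\log(1/\epsilon)$ suffices. The exponent $4j$ is optimal.

Both upper bounds come from the following meta-algorithm.

> Use the small databases to find polynomial equations of degree $j$ that the target distribution nearly satisfies. Use the target database to choose among the approximate solutions. Output the best hypothesis for the chosen solution.

Extracting such equations from moments is an idea of Diakonikolas and Kane [12]. The main work here is to bound the complexity of the solution set in the distances that govern classification. The argument also covers mixtures of $K$ unrelated distributions, and random shifts and changes of units. We study information complexity only.

Section 2 treats two concrete examples, which supply the lower bounds. Section 3 collects standard tools, and Section 4 proves the upper bounds. Sections 5 and 6 discuss related work and open questions.

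## 2. LEARNING FROM SHIFTED AND RECODED DATA SETS

The algorithm of [7] first finds the best hypothesis up to $\mathcal F$. For shifted intervals, this means finding the length of the interval. With noisy labels, small databases cannot do that.

**Proposition 2.1.** *Let $K\ge3$ be odd, and let $\mathcal F=\mathbb Z_K$ act on itself by shifts. There are two distributions whose Bayes classifiers are cyclic intervals of different lengths, such that:*

1. *under each distribution, every other classifier has excess error at least $K^{-2}$;*
2. *a uniformly shifted database of $m<K$ entries has the same law under both.*

PROOF. Let $x$ be uniform, and let $E[b\mid x]=\cos(2\pi x/K+\phi)$ with $\phi\in\{0,\pi\}$. The two Bayes intervals are complementary, so their lengths differ. Since $K$ is odd, $|E[b\mid x]|\ge\sin(\pi/2K)\ge1/K$, which gives part 1.

Under the shift $f$, the probability of a given database is a trigonometric polynomial of degree at most $m$ in $\phi-2\pi f/K$. Averaging over $f$ leaves only its constant term, which does not depend on $\phi$. □

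The second example limits every method of prediction. Call $a_1,\dots,a_R\in\mathbb F_2^k$ *$w$-wise independent* if no nonempty subfamily of at most $w$ of them sums to zero. Let $\mathcal X=\{1,\dots,R\}\times\{\pm1\}$, so that an entry $(i,v)$ names a test and its outcome. A schema $f\in\mathbb F_2^k$ reverses the coding of some tests:
$$f(i,v)=\big(i,(-1)^{\langle f,a_i\rangle}v\big).$$
Let $\mathbb H$ consist of the functions $h_\sigma(i,v)=\sigma_iv$, for $\sigma\in\{\pm1\}^R$.

**Theorem 2.2.** *Let the $a_i$ be $w$-wise independent, let $\epsilon\le1/16$, and let $t\le R/(6144\epsilon^2)$. Suppose that either*

1. *$m\le w$, or*
2. *$\epsilon\le1/(16m)$ and $n\le\frac1{256}(64m\epsilon^2)^{-(w+1)}$.*

*Then every learner, proper or not, has on some instance error greater than $\mathrm{opt}+\epsilon$ with probability greater than $1/4$.*

PROOF. Put $\beta=8\epsilon$ and $P_\sigma(i,v,b)=(1+\beta\sigma_ivb)/(4R)$. Choose $\sigma,f_1,\dots,f_n$ uniformly and independently, and let $f_0$ be the identity. Given $\sigma$, a small database $(i_l,v_l,b_l)_{l\le m}$ has density
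$$M_\sigma=\sum_{I\subseteq\{1,\dots,m\}}\beta^{|I|}\,\mathbf 1\Big[\sum_{l\in I}a_{i_l}=0\Big]\prod_{l\in I}\sigma_{i_l}v_lb_l$$
with respect to the uniform distribution.

If $|I|\le w$, the indicator vanishes unless every index occurs an even number of times among $(i_l)_{l\in I}$. Such terms therefore do not depend on $\sigma$. In case 1, the same is then true of $M_\sigma$.

In case 2, we have $M_\sigma\ge(1-\beta)^m\ge1/2$, and the terms for different $I$ are orthogonal. Hence
$$\mathrm{KL}(M_\sigma\|M_{\sigma'})\le\chi^2(M_\sigma\|M_{\sigma'})\le8\sum_{s>w}\binom ms\beta^{2s}\le16(m\beta^2)^{w+1}.$$

Let $\sigma$ and $\sigma'$ differ in one coordinate. Then $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le6\beta^2/R$. In both cases, the laws of the entire input have divergence at most $1/16+1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

It follows that at each point of $\mathcal X$ the learner disagrees with $h_\sigma$ with probability at least $3/8$. The fraction $U$ of such points thus satisfies $EU\ge3/8$, so $\Pr(U>1/8)\ge2/7$. The excess error is $\beta U$. □

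Standard codes [16] give the following families of vectors, all with $2^k\le K$.

* **(i)** The unit vectors give $R=\lfloor\log_2K\rfloor$ for every $w$.
* **(ii)** The BCH vectors $(1,z,z^3,\dots,z^{2j-1})$, for $z\in\mathbb F_{2^q}$, are $(2j+1)$-wise independent in $\mathbb F_2^{jq+1}$. So $R\ge K^{1/j}/4$ is possible for $w=2j+1$.
* **(iii)** Let $w\le k=\lfloor\log_2K\rfloor$. For $w\ge2$, every vector is a sum of fewer than $w$ members of a maximal $w$-wise independent family. Hence $(eR/w)^w\ge2^k$, that is, $R\ge(w/e)2^{k/w}$. For $w=1$, repetition makes $R$ arbitrarily large.

## 3. BACKGROUND

### 3.1 VC-Dimension and Finite Nets

The $\epsilon$-net theorem, applied to symmetric differences, and Sauer's lemma give the following.

**Theorem 3.1 [10].** *Let $\alpha,\delta\le1/2$ and $\Lambda=D\log(1/\alpha)+\log(1/\delta)$. Draw $\lceil C\Lambda/\alpha\rceil$ independent points from any distribution. Let $\mathbb H'$ contain one hypothesis for each dichotomy that $\mathbb H$ induces on them. Then $\log|\mathbb H'|=O(\Lambda)$. With probability at least $1-\delta$, every $h\in\mathbb H$ agrees with some $h'\in\mathbb H'$ outside a set of probability at most $\alpha$.*

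### 3.2 Estimation by Tests

We use two distances between distributions. On a finite set, the Hellinger distance is $d_H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. Given events $A_1,\dots,A_N$, we put $d_\infty(Q,Q')=\max_i|Q(A_i)-Q'(A_i)|$.

Both have the following testing property. If $Q$ and $Q'$ are at distance $s$, there is a test on $t$ examples that chooses one of them. Whenever the sampled distribution is within $s/4$ of one, the test chooses the other with probability at most $e^{-ts^2/8}$. For $d_\infty$ this is Hoeffding's inequality. For $d_H$ it is the Le Cam–Birgé test between two convex sets at distance at least $s/2$ [9, 15].

**Definition 3.2.** A set $V$ of distributions has *dimension at most $\Delta$ above scale $\gamma$* if, for all $\rho\ge\gamma$, every ball of radius $\rho$ contains at most $e^\Delta$ members of $V$ with pairwise distances at least $\rho/2$.

The next lemma is due to Le Cam and Birgé. We include its short proof.

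**Lemma 3.3.** *In either distance, let $V$ have dimension at most $\Delta$ above scale $\gamma$, where $\Delta\ge1$. Given $t\ge C(\Delta+\log(1/\delta))/\gamma^2$ examples from $P_0\in V$, one can find a distribution within $5\gamma$ of $P_0$, with probability at least $1-\delta$.*

PROOF. Take a maximal $\gamma$-separated subset of $V$, and let $Q^*$ be a member within $\gamma$ of $P_0$. Repeated halving of radii shows that at most $e^{(k+1)\Delta}$ members lie in any ball of radius $2^k\gamma$.

Run the test on every pair of members. The probability that $Q^*$ loses to a member at distance at least $4\gamma$ is at most
$$\sum_{k\ge2}e^{(k+2)\Delta}e^{-t4^k\gamma^2/8}\le\delta.$$
Score each member by its largest distance to a member that beats it, and output a member $\hat Q$ of least score. Outside the event above, both $Q^*$ and $\hat Q$ have score below $4\gamma$. If they differ, one beats the other, so they are within $4\gamma$. □

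### 3.3 Hilbert Functions

For $V\subseteq\mathbb R^N$, let $\mathrm{Hilb}_V(s)$ be the dimension of the space of functions on $V$ given by homogeneous polynomials of degree $s$.

**Theorem 3.4 (Macaulay).** *Let $r,j\ge1$ be integers. If $\mathrm{Hilb}_V(j)\le\binom{r+j}{j}$, then $\mathrm{Hilb}_V(s)\le\binom{r+s}{s}$ for every $s\ge j$.*

This follows from [11, Theorem 4.2.10]. The bound given there for $\mathrm{Hilb}_V(s+1)$ is increasing in $\mathrm{Hilb}_V(s)$, and it takes $\binom{r+s}{s}$ to $\binom{r+s+1}{s+1}$.

## 4. BOUNDS FOR THE AGNOSTIC SETTING

Fix integers $K\ge3$ and $1\le j\le\log K$, and put $r=\lceil jK^{1/j}\rceil$.

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Number and size of the small databases |
| $t,\ P_0$ | Size and distribution of the target database |
| $j$ | Degree of the equations, with $2j\le m$ |
| $r$ | The quantity that replaces the VC-dimension |
| $W$ | A space of polynomial equations |
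| $V(W,\xi)$ | The approximate solutions of $W$ |

Table 1: Notation

A *pool* consists of a probability measure $\pi$ on distributions, together with a target $P_0$. Each small database is produced by drawing $Q\sim\pi$ and then sampling from $Q$. A *$j$-polynomial* is a function of $Q$ that is a polynomial of degree at most $j$ in the probabilities of finitely many events.

**Definition 4.1.** A pool is *$(j,K)$-regular* if

* **(a)** the $j$-polynomials span a space of dimension at most $K$ in $L^2(\pi)$, and
* **(b)** every $j$-polynomial $p$ satisfies $p(P_0)^2\le K\int p^2\,d\pi$.

Any mixture of at most $K$ distributions in which $P_0$ has weight at least $1/K$ is regular. The model of Section 1.1 reduces to this case. The learner applies an independent uniform element of $\mathcal F$ to each small database, after which $\pi$ is uniform on the orbit of $P$.

Fix events $A_1,\dots,A_N$. For a polynomial $p$ in $N$ variables, write $p(Q)=p(Q(A_1),\dots,Q(A_N))$. Let $\|p\|$ be the sum of the absolute values of its coefficients, so that $\|pq\|\le\|p\|\|q\|$. From now on, $W$ denotes a subspace of codimension at most $K$ in the polynomials of degree at most $j$. Put
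$$V(W,\xi)=\{Q:\ |p(Q)|\le\xi\|p\|\text{ for all }p\in W\}.$$

**Lemma 4.2.** *Let $0<\xi\le1$. In a $(j,K)$-regular pool, $CK^2\xi^{-4}(j\log(N+1)+\log(1/\delta))$ databases of size $2j$ suffice to find a $W$ such that $P_0\in V(W,\xi)$ with probability at least $1-\delta$.*

PROOF. Let $G$ be the Gram matrix, in $L^2(\pi)$, of the monomials of degree at most $j$. By (a), its rank is at most $K$. Each of its at most $(N+1)^{2j}$ entries is the probability that certain examples of a database, at most $2j$ in number, fall in prescribed events. By Hoeffding's inequality, with probability at least $1-\delta$ all the empirical frequencies are accurate to within $\eta=\xi^2/(2K)$.

Choose a matrix $G'$ of rank at most $K$ whose entries are within $\eta$ of these frequencies, and let $W=\ker G'$. If no such matrix exists, choose $W$ arbitrarily. When the frequencies are accurate, (b) gives, for every $p\in W$,
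$$p(P_0)^2\le K\,p^{\top}Gp=K\,p^{\top}(G-G')p\le2K\eta\|p\|^2=\xi^2\|p\|^2.\qquad\square$$

### 4.1 The Dimension of $V(W,\xi)$

We begin with the Hellinger distance. It takes about $\rho^{-2}\log L$ examples to tell apart $L$ distributions separated at scale $\rho$. The key point is that, within a ball of radius $\rho$, the outcome probabilities of this procedure are close to polynomials of degree $O(\log L)$. The degree does not depend on $\rho$, and this is why the database size will not depend on $\epsilon$.

**Theorem 4.3.** *Let $A_1,\dots,A_N$ be the points of a finite sample space. For each $\gamma>0$ there is a $\xi=\xi(N,K,\gamma)>0$ such that every $V(W,\xi)$ has Hellinger dimension at most $Cr$ above scale $\gamma$.*

PROOF. We first treat $V=V(W,0)$, at all scales. Since $W$ vanishes on $V$,
$$\mathrm{Hilb}_V(j)\le K\le(r/j)^j\le\binom{r+j}j.\tag{1}$$
Let $Q_1,\dots,Q_L\in V$, with $L\ge2$, lie within $\rho$ of a distribution $Q_*$ and have pairwise distances at least $\rho/2$. Necessarily $\rho^2\le8$.

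*Decoding.* Put $u=\lceil8\rho^{-2}\log(8L)\rceil$. For $i\ne l$,
$$\sum\sqrt{Q_i^{\otimes u}Q_l^{\otimes u}}\le(1-\rho^2/8)^u\le\frac1{8L}.$$
So maximum likelihood partitions the $u$-tuples into sets $E_1,\dots,E_L$ with $Q_i^{\otimes u}(E_i)\ge7/8$.

*Lowering the degree.* For $a,b\ge0$ and complex $z$ with $|z|=2$, we claim that
$$|a+z(b-a)|-a-(b-a)\operatorname{Re}z\le18(\sqrt a-\sqrt b)^2.\tag{2}$$
If $a>0$, the left side is at most $2(b-a)^2/a$, by the inequality $\sqrt{a^2+y}\le a+y/(2a)$. This proves (2) when $b\le4a$, since then $(\sqrt a+\sqrt b)^2\le9a$. The left side is also at most $4|b-a|$. This proves (2) in the remaining cases, where $\sqrt a+\sqrt b\le3(\sqrt b-\sqrt a)$.

Let $Q$ be within $\rho$ of $Q_*$. Summing (2) over the sample space gives $\|Q_*+z(Q-Q_*)\|_1\le1+18\rho^2$ for $|z|=2$. Expand
$$\big(Q_*+z(Q-Q_*)\big)^{\otimes u}=\sum_kz^kB_k(Q).$$
The entries of $B_k(Q)$ are polynomials of degree at most $k$ in $Q$. Cauchy's estimate gives $\|B_k(Q)\|_1\le2^{-k}e^{18u\rho^2}$. Put $s=j+3+\lceil26u\rho^2\rceil$ and $B(Q)=\sum_{k\le s}B_k(Q)$. Taking $z=1$, we obtain
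$$\|B(Q)-Q^{\otimes u}\|_1\le2^{-s}e^{18u\rho^2}\le1/8.$$

*Counting.* Let $p_l(Q)$ be the mass that the signed measure $B(Q)$ assigns to $E_l$. Row $i$ of the matrix $(p_l(Q_i))_{i,l}$ is within $\ell_1$-distance $3/8$ of the $i$th unit vector. The matrix is therefore invertible, and $p_1,\dots,p_L$ are linearly independent on $V$.

Probabilities sum to one, so each $p_l$ agrees on $V$ with a homogeneous polynomial of degree $s$. By (1) and Theorem 3.4,
$$L\le\mathrm{Hilb}_V(s)\le\binom{r+s}{r}\le\big(e(1+s/r)\big)^r.$$
Since $u\rho^2\le8\log(8L)+8$, we have $s\le r+C\log L$. Thus $y=(\log L)/r$ satisfies $y\le1+\log(2+Cy)$. It follows that $L\le L_0:=\lfloor e^{C_0r}\rfloor$ for an absolute constant $C_0$.

*Approximate solutions.* Suppose that no $\xi>0$ gives the bound $L_0$ above scale $\gamma$. Then along a sequence $\xi\to0$ there are counterexamples, each consisting of a subspace, a radius in $[\gamma,3]$, a center and $L_0+1$ points. All these objects range over compact sets, so we may pass to a convergent subsequence. Every polynomial in the limiting subspace $W$ is a limit of polynomials from the subspaces in the sequence. The limiting points therefore lie in $V(W,0)$. They satisfy the same distance conditions, contrary to the bound just proved. □

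The second bound loses a factor $\log K$. In return, its tolerance $\xi$ is explicit and does not depend on the number of events.

**Theorem 4.4.** *For any events $A_1,\dots,A_N$ and any $0<\gamma\le1$, every $V(W,K^{-16}\gamma^j)$ has $d_\infty$-dimension at most $30\,r\log K$ above scale $\gamma$.*

PROOF. Consider a $\rho/2$-separated subset in a ball of radius $\rho\ge\gamma$. Identify distributions with their vectors $x\in[0,1]^N$ of probabilities. Let $x_*$ be the center, and substitute $y=(x-x_*)/\rho$. This produces a $1/2$-separated set $S\subseteq[-1,1]^N$ and a subspace $W'$ of codimension at most $K$.

Rewriting a polynomial in $y$ as one in $x$ multiplies its norm by at most $(2/\gamma)^j$. Put $\tau=K^{-15}$ and $g=K^{-1/j}/8$. Since $2^j\le K$, we have $g^j\ge K^{-4}$ and
$$|p(y)|\le\tau\|p\|\qquad(p\in W',\ y\in S).$$
We show that $|S|<\tau^{-2r}$.

*Claim 1. Let $\ell>K$. Let $p_1,\dots,p_\ell$ have degree at most $j$ and norm at most $B$, and let $y^1,\dots,y^\ell\in S$. Then the $(K+1)$st largest singular value of $M=(p_l(y^i))_{i,l}$ is at most $\tau B\ell$.*

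The vectors $v$ with $\sum_lv_lp_l\in W'$ form a subspace of codimension at most $K$. On this subspace, $\|Mv\|_2\le\sqrt\ell\,\tau B\|v\|_1\le\tau B\ell\|v\|_2$. The claim follows from the min-max principle.

*Claim 2. Let $U\subseteq S$ with $|U|\ge2$. There are a coordinate $i$ and a number $a\in[-1,1]$ such that each of*
$$U_0=\{y\in U:|y_i-a|\le\tau\},\qquad U_1=\{y\in U:|y_i-a|\ge g\}$$
*has at least $\tau|U|$ elements.*

By the pigeonhole principle, every coordinate $i$ has a value $a_i$ for which $U_0$ is large enough. Suppose that $U_1$ is too small for every pair $(i,a_i)$. By separation, all but at most one of the points $y\in U$ have a coordinate $i(y)$ with $|y_{i(y)}-a_{i(y)}|\ge1/4$. Discard the exceptional point, if there is one.

Draw an arc from $y$ to $y'\ne y$ when $|y'_{i(y)}-a_{i(y)}|\ge g$. Since $y$ itself satisfies this inequality, every out-degree is below $\tau|U|-1$. By Turán's theorem, there is an independent set of size at least
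$$\frac{|U|-1}{2\tau|U|}\ge\frac1{4\tau}\ge K+1.$$
For $K+1$ of its points $y$, define
$$p_y(z)=\left(\frac{z_{i(y)}-a_{i(y)}}{y_{i(y)}-a_{i(y)}}\right)^{j}.$$
These polynomials have norm at most $8^j\le K^3$. Their matrix of values has ones on the diagonal, and its other entries have absolute value at most $(4g)^j\le1/(2K)$. All its singular values are therefore at least $1/2$. This contradicts Claim 1, and Claim 2 follows.

Now suppose that $|S|\ge\tau^{-2r}$. Repeated use of Claim 2 builds a complete binary tree of nonempty sets, with root $S$ and depth $2r$. Write $(i_\nu,a_\nu)$ for the pair used at the node with binary address $\nu$.

There are $\binom{2r}j\ge(2r/j)^j\ge2K$ binary words of length $2r$ with exactly $j$ ones. Select $2K$ of them. For each selected word $\omega$, take a point $y^\omega$ in its leaf and put
$$p_\omega(z)=\prod_{\nu:\ \nu1\text{ is a prefix of }\omega}(z_{i_\nu}-a_\nu).$$
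Then $\|p_\omega\|\le2^j\le K$ and $|p_\omega(y^\omega)|\ge g^j\ge K^{-4}$. If $\omega'$ precedes $\omega$ lexicographically, then at the node where they part, $\omega'$ takes branch 0 and $\omega$ takes branch 1. Hence $|p_\omega(y^{\omega'})|\le\tau K$.

Let $M$ be the $2K\times2K$ matrix of values. Replacing these small entries by zero gives a triangular matrix $M_0$ with
$$|\det M_0|\ge K^{-8K},\qquad\|M_0\|_{\rm op}\le K^3,\qquad\|M-M_0\|_{\rm op}\le K^{-12}.$$
If $s$ is the $(K+1)$st largest singular value of $M_0$, then $K^{-8K}\le(K^3)^Ks^K$. Thus $s\ge K^{-11}$. The corresponding singular value of $M$ is at least $K^{-11}-K^{-12}>K^{-12}$. But Claim 1 bounds it by $2\tau K^2\le K^{-12}$, a contradiction. □

### 4.2 Main Results

**Theorem 4.5.** *Let $\mathbb H$ have VC-dimension $D$, let $0<\epsilon,\delta\le1/2$, and let $m\ge2j$. There are learners that output $\hat h\in\mathbb H$ and satisfy the following, with probability at least $1-\delta$, in every $(j,K)$-regular pool. In particular, this holds for every group of order at most $K$.*

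1. *If $n\ge n_0(K,D,\epsilon,\delta)$ and $t\ge C\big(jK^{1/j}+\log\frac1\delta\big)/\epsilon^2$, then*
$$\sqrt{Er^{P_0}(\hat h)}\le\sqrt{\mathrm{opt}}+\epsilon.$$
2. *If $n\ge K^C\epsilon^{-4j}\big(D\log\frac1\epsilon+\log\frac1\delta\big)$ and $t\ge C\big(jK^{1/j}\log K+\log\frac1\delta\big)/\epsilon^2$, then*
$$Er^{P_0}(\hat h)\le\mathrm{opt}+\epsilon.$$

Part 1 gives excess error at most $3\epsilon$ in general, and error at most $\epsilon^2$ in the realizable case.

PROOF. Put $\gamma=\epsilon/11$. We use Theorem 3.1, Lemma 4.2 and Lemma 3.3 on disjoint data, each with failure probability $\delta/3$.

The first entries of the small databases are independent draws from $\bar P=\int Q\,d\pi$. Apply Theorem 3.1 to them to obtain $\mathbb H'$. By (b), every event $A$ satisfies
$$P_0(A)^2\le K\int Q(A)^2\,d\pi\le K\bar P(A).$$
So some $h'\in\mathbb H'$ has $Er^{P_0}(h')\le\mathrm{opt}+\sqrt{K\alpha}$.

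For part 1, take $\alpha=\gamma^4/K$. Replace each example $(x,b)$ by $((h(x))_{h\in\mathbb H'},b)$. The new sample space is finite, with size bounded in terms of $K,D,\epsilon,\delta$, and the pool is still regular. Take $\xi$ from Theorem 4.3 and $W$ from Lemma 4.2. Lemma 3.3, applied to the target database, yields $\hat Q$ with $d_H(\hat Q,P_0)\le5\gamma$.

Let $\hat h$ minimize $Er^{\hat Q}$ over $\mathbb H'$. By the triangle inequality in $\ell_2$, $|\sqrt{\hat Q(A)}-\sqrt{P_0(A)}|\le5\gamma$ for every event $A$ of the finite space. Hence
$$\sqrt{Er^{P_0}(\hat h)}\le\sqrt{Er^{P_0}(h')}+10\gamma\le\sqrt{\mathrm{opt}}+11\gamma.$$

For part 2, take $\alpha=\gamma^2/K$, and let the $A_i$ be the error sets of the members of $\mathbb H'$. Apply Lemma 4.2 with $\xi=K^{-16}\gamma^j$. Since $j\le\log K$ and $\log N=O(D\log(K/\epsilon)+\log(1/\delta))$, the stated number of databases is enough. Theorem 4.4 and Lemma 3.3 give $\hat Q$ with $d_\infty(\hat Q,P_0)\le5\gamma$. The minimizer of $Er^{\hat Q}$ over $\mathbb H'$ has error at most $\mathrm{opt}+11\gamma$. □

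**Corollary 4.6.** *For $K\ge3$, $m\ge2$, $\epsilon\le1/16$ and $j=\min\{\lfloor m/2\rfloor,\lfloor\log K\rfloor\}$,*
$$c\max\{K^{1/j},\log K\}\ \le\ \epsilon^2\,T(K,m,\epsilon)\ \le\ CjK^{1/j}.$$
*Moreover, as $K\to\infty$, we have $T(K,m,\epsilon)=O(\log K/\epsilon^2)$ if and only if $m=\Omega(\log K)$.*

PROOF. The upper bound is Theorem 4.5(1), and $jK^{1/j}=O(\log K)$ when $m=\Omega(\log K)$.

The lower bound is Theorem 2.2(1) with families (i) and (ii). If $j<\lfloor m/2\rfloor$, then $K^{1/j}\le e^2$, and family (i) alone suffices.

Finally, suppose that $m/\log K\to0$ along a subsequence. Family (iii) with $w=m$ has $R/\log K\to\infty$ along it. □

The remaining gap is at most a factor $O(j)$. It disappears, up to constants, when $m$ is fixed and when $m=\Omega(\log K)$.

For general regular pools there is no gap at any $j$. Use the unit vectors in Section 2 with $R=\lfloor jK^{1/j}/e\rfloor$. Every $j$-polynomial then has degree at most $j$ in the uniform vector $\sigma\in\{\pm1\}^R$. There are at most $(eR/j)^j\le K$ multilinear monomials of this degree, and they are orthonormal. This gives (a), and Cauchy–Schwarz gives (b). Theorem 2.2 then forces $t=\Omega(jK^{1/j}/\epsilon^2)$.

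The power of $\epsilon$ in the number of databases is also optimal. Fix $j\ge2$ and $m$, and apply Theorem 2.2(2) with $w=2j-1$. For small $\epsilon$, either $n=\Omega_{j,m}(\epsilon^{-4j})$ or $t=\Omega(K^{1/(j-1)}/\epsilon^2)$. For large $K$, the latter exceeds the target size in Theorem 4.5(2). For $j=1$, the same argument applies with $R$ arbitrarily large.

Finally, we consider continuous families of transformations. Suppose that database $i$ shows $x$ as $A(x)\theta_i+a(x)\in[0,1]^d$. Here $A$ and $a$ are bounded, and $\theta_0,\dots,\theta_n\in\mathbb R^k$ are drawn independently from one unknown distribution. Shifts have $k=d$, and shifts combined with changes of units have $k=2d$.

For $0<\lambda\le1$, let $\mathrm{opt}_\lambda$ be the best target error of any classifier that must be correct with margin $\lambda$. That is, an example counts as an error if any point within $\ell_\infty$-distance $\lambda$ of it receives the wrong label.

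**Corollary 4.7.** *Let $0<\epsilon,\delta\le1/2$ and $M=\lceil\lambda^{-2}\log(4d/\epsilon)\rceil$. Given enough databases of a suitable size $m=O(k\log(2kdM)+\log(1/\delta))$, and $O(m/\epsilon^2)$ target examples, a learner can find a randomized predictor whose error is at most $\mathrm{opt}_\lambda+\epsilon$ with probability at least $1-\delta$.*

PROOF. In training and in prediction, replace each attribute value $v$ by an independent draw of $\mathrm{Binomial}(M,v)/M$. By Hoeffding's inequality, this moves a point by more than $\lambda$ with probability at most $\epsilon/2$. So it suffices to compete, to within $\epsilon/2$, with the finite class of all classifiers on the grid.

After rounding, the probability of every event is a polynomial of degree at most $dM$ in $\theta$. The $j$-polynomials thus form a space of dimension at most $K_0=(jdM+1)^k$. Choose a basis of it consisting of orthonormal functions $e_i$ and functions that vanish almost surely. By Markov's inequality, with probability at least $1-\delta/2$ the latter vanish at $\theta_0$ and $\sum_ie_i(\theta_0)^2\le2K_0/\delta$. By Cauchy–Schwarz, the pool is then $(j,K)$-regular for every $K\ge2K_0/\delta$.

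For $j=\lceil C(k\log(2kdM)+\log(1/\delta))\rceil$ we may take $K=\lceil e^j\rceil$. Then $jK^{1/j}=O(j)$, and Theorem 4.5(1) applies. □

## 5. RELATED WORK

The model comes from [7], whose analysis rests on Baxter's multitask bounds [6]. Ben-David and Borbely [8] developed guarantees for a single target task. These works rely on empirical risk minimization and use order $1/\epsilon^2$ examples from every source.

Task sizes independent of the accuracy are known for noiseless labels. Yang, Hanneke and Carbonell [20] estimate a prior over a VC class when all tasks share an input distribution. Aliakbarpour et al. [1] and Alon et al. [4] obtain bounded task sizes under Helly-type conditions. The agnostic bounds in [1] again use order $1/\epsilon^2$ examples per task. Theorem 4.5 allows arbitrary noise and input distributions that differ between sources, and it assumes nothing about $\mathbb H$ beyond finite VC-dimension.

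Identifying a general mixture of $K$ distributions requires $2K-1$ examples per source [18, 19]. Theorem 4.5 shows that exponentially fewer suffice for prediction at the optimal worst-case rate. For mixed linear regression, Kong et al. [14] and Jain et al. [13] use sources of size two to reduce the dimension, and then rely on larger sources. Their first step corresponds to $j=1$ here.

The closest work in method is that of Diakonikolas and Kane [12]. They derive near-vanishing polynomials from moments, as in Lemma 4.2. They cover the near-zero set in a Euclidean ball of radius $R$ by $(2RjK/\epsilon)^{O(j^2K^{1/j})}$ balls of radius $\epsilon$, and they apply this to Gaussian latent variable models. The quantity $K^{1/j}$ and its geometric explanation thus appear in their paper. Theorems 4.3 and 4.4 use different proofs and give local bounds in distances that control classification error for arbitrary distributions. This is what yields the optimal target size and the optimal exponent for the number of sources.

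Several other ingredients are borrowed. Averaging over a group and studying the surviving moments is standard in orbit recovery [5], where pure frequencies like the one in Proposition 2.1 are a familiar obstruction. The use of BCH codes for limited independence appears in [3]. In Theorem 4.4, the tree is related to the separating trees of Mendelson and Vershynin [17]. Taking entrywise powers of a near-identity matrix is a device of Alon [2].

## 6. CONCLUSIONS

It was suggested in [7] that data may be sufficient for prediction while being insufficient to recover the semantic mappings. For finite groups, a stronger statement holds. Prediction needs only $\Theta(\log|\mathcal F|)$ entries per source, while even finding the best hypothesis up to $\mathcal F$ may need $|\mathcal F|$. Smaller sources remain useful, at the rate given in Corollary 4.6. The cost is in the number of sources: Theorem 2.2 shows that very small databases cannot, in general, be as efficient as one merged database of the same total size.

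We leave three questions open. The first is whether the target size in Theorem 4.5(1) can be achieved with the number of databases in Theorem 4.5(2). The second is whether, for large finite groups, $\log|\mathcal F|$ can be replaced by a function of the VC-dimension of the orbits of $\mathbb H$. The third is for which hypothesis classes the meta-algorithm can be made computationally efficient.
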